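# A Projection Proof of the KL-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The KL-UCB algorithm of Oliveira, Ott and Ramos (2021) approximates a Bayesian posterior from noisy log-likelihood evaluations. We give a short, self-contained proof of its regret guarantee. Once each noise variable has its own Hilbert-space coordinate, the confidence band comes from the Cauchy–Schwarz inequality for two residuals, and the information-gain bound comes from a Gram determinant in the same space. Ville's inequality is the only concentration result used. The published theorem needs a correction: its explicit cumulative inequality is false for some admissible parameters. We prove its instant bound and its cumulative rate as stated. We also prove the explicit inequality, with the published constant and probability, under two conditions, and show that neither can be dropped.

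## 1 INTRODUCTION

When a likelihood is costly to evaluate, one can fit a Gaussian process (GP) to its logarithm and perform inference on the fitted model. KL-UCB (Oliveira et al., 2021) does this optimistically. Each round, it maximises an upper confidence bound (UCB) on the variational objective and draws a batch of evaluation points from the maximiser. The main result of that paper, its Theorem 2, bounds the resulting regret in Kullback–Leibler (KL) divergence, for any variational class.

The published proof imports a self-normalised confidence bound and two lemmas on information gain, and adds a variance comparison to handle batches. It also has two gaps. Its Equation 49 treats a random sum of conditional expectations as an expectation over the whole run. Its Lemma 6 is quoted without a restriction on the GP regulariser. Each gap leads to a counterexample, so the theorem cannot be proved exactly as printed.

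In this paper, we prove a corrected theorem from first principles, leaving the algorithm and its confidence parameter unchanged. One orthogonal projection does the linear algebra, and two one-step supermartingale computations do the probability. The argument needs no covariance operator, no split into bias and noise, no duality and no evaluation of a Gaussian integral. The whole proof is in Sections B.1–B.4 of the appendix.

## 2 RELATED WORK

Information-gain analyses of GP bandits originate with Srinivas et al. (2010). Oliveira et al. (2021) use the confidence bound of Durand et al. (2018), a kernel version of that of Abbasi-Yadkori et al. (2011). Their bound on the sum of predictive standard deviations comes from Chowdhury and Gopalan (2017), who take the regulariser to be $1+2/T$.

Mixtures of likelihood ratios (Robbins, 1970) offer a more direct route to confidence bounds (Neiswanger and Ramdas, 2021; Kirschner et al., 2025). The closest work is Flynn and Reeb (2025). Our noise supermartingale is the one underlying their bound, and our Theorem 1 is a consequence of that bound, proved differently here. Maran and Szepesvári (2026, Lemma C.2) give a direct proof of the self-normalised bound, one step at a time, using an auxiliary Gaussian variable.

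On the deterministic side, bounding interpolation error by two residual norms goes back to Golomb and Weinberger (1959). Absorbing noise into the function space is also known (Kanagawa et al., 2018). Our Lemma 2(a) is essentially Lemma 1 of Lahr et al. (2025), written in terms of a likelihood ratio.

For randomised policies, Kirschner and Krause (2018) compare conditional means with realised values and note that a $\log(1/\delta)$ cost is unavoidable in general. We make this comparison with the classical Chernoff supermartingale (Freedman, 1973). Zhao et al. (2025) and Pedramfar and Ravanbakhsh (2026) obtain logarithmic regret for KL-regularised bandits. They sample exact Gibbs distributions, so their results do not cover an arbitrary variational class.

## 3 PROBLEM FORMULATION

Let $p$ be a prior density on $\Theta\subset\mathbb R^d$, let $\ell$ be the log-likelihood, and let $p_{\mathbf x}\propto pe^{\ell}$ be the posterior. Let $\mathcal Q$ be a class of distributions, at least one of which has finite divergence from $p$. Let $q^*$ minimise over $\mathcal Q$ the quantity

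$$\mathbb D_{\rm KL}(q\|p_{\mathbf x})=\mathbb D_{\rm KL}(q\|p)-\mathbb E_q[\ell]+\log\mathbb E_p[e^\ell].\tag{1}$$

**Regularity assumptions:** The kernel $k$ is continuous, has positive semi-definite kernel matrices, and satisfies $k(\theta,\theta)\le1$. Its reproducing kernel Hilbert space $\mathcal H_k$ contains $\ell$, and $\|\ell\|_k\le b$ for a known $b>0$. We take the GP prior mean to be zero. For a bounded mean $m$, the norm assumption must be placed on $\ell-m$, and Theorem 1 is then applied to $\ell-m$.

**Likelihood estimates:** The $n$-th evaluation returns $z_n=\ell(\theta_n)+\epsilon_n$. Let $\mathfrak G_{n-1}$ be generated by $\theta_1,z_1,\dots,\theta_{n-1},z_{n-1},\theta_n$. The noise is conditionally sub-Gaussian with parameter $\sigma_\epsilon>0$:

$$\mathbb E[e^{\lambda\epsilon_n}\mid\mathfrak G_{n-1}]\le e^{\lambda^2\sigma_\epsilon^2/2},\qquad\lambda\in\mathbb R.\tag{2}$$

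**Regret:** For candidates $q_1,q_2,\dots$, set

$$r_t:=\mathbb D_{\rm KL}(q_t\|p_{\mathbf x})-\mathbb D_{\rm KL}(q^*\|p_{\mathbf x}),\qquad R_T:=\sum_{t=1}^Tr_t.$$

## 4 BACKGROUND

This section fixes notation and recalls the algorithm and its published guarantee.

### 4.1 GAUSSIAN PROCESS MODELS

Write $\mathbf K_n=[k(\theta_i,\theta_j)]_{i,j\le n}$, $\mathbf k_n(\theta)=[k(\theta_j,\theta)]_{j\le n}$ and $\mathbf z_n=[z_j]_{j\le n}$. Evaluations arrive in batches of size $S$, and $\theta_{t,i}:=\theta_{S(t-1)+i}$ is the $i$-th point of batch $t$. Fix a regulariser $\eta>0$. The data $\mathcal D_t$ from the first $t$ batches define, with $n=St$,

$$\begin{aligned}
\mu_t(\theta)&=\mathbf k_n(\theta)^{\mathsf T}(\mathbf K_n+\eta\mathbf I)^{-1}\mathbf z_n,\\
\sigma_t^2(\theta)&=k(\theta,\theta)-\mathbf k_n(\theta)^{\mathsf T}(\mathbf K_n+\eta\mathbf I)^{-1}\mathbf k_n(\theta),\\
I_t&=\tfrac12\log|\mathbf I+\eta^{-1}\mathbf K_n|.
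\end{aligned}$$

Initially $\mu_0=0$, $\sigma_0^2(\theta)=k(\theta,\theta)$ and $I_0=0$. The maximum information gain $\gamma_N$ is the supremum of $\frac12\log|\mathbf I+\eta^{-1}\mathbf K|$ over the kernel matrices $\mathbf K$ of $N$ distinct points.

### 4.2 THE KL-UCB ALGORITHM

Fix $\delta\in(0,1)$ and put

$$a_t:=\sigma_\epsilon\sqrt{2\eta^{-1}\big(I_t+\log(1/\delta)\big)},\qquad\beta_t:=b+a_t,\qquad u_t:=\mu_t+\beta_t\sigma_t.$$

In round $t$, KL-UCB chooses

$$q_t\in\operatorname*{argmax}_{q\in\mathcal Q}\ \mathbb E_q[u_{t-1}]-\mathbb D_{\rm KL}(q\|p)\tag{3}$$

and, given $\mathcal D_{t-1}$, draws $\theta_{t,1},\dots,\theta_{t,S}$ independently from $q_t$. The algorithm presupposes that the maximisers exist and are chosen measurably. Since $u_{t-1}$ is bounded, $\mathbb D_{\rm KL}(q_t\|p)$ is finite. Hence $q_t$ has a density, and the sampled points are almost surely distinct.

Let $\Gamma_T:=\sqrt{(T+2)\gamma_T}$. Theorem 2 of Oliveira et al. (2021) asserts that, with probability at least $1-\delta$,

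$$r_t\le2\beta_{t-1}\mathbb E_{q_t}[\sigma_{t-1}]\quad\text{for all }t\ge1,\tag{P1}$$

$$R_T\le4\beta_T\Gamma_T,\tag{P2}$$

$$R_T\in\mathcal O\big(\sqrt T(b\sqrt{\gamma_T}+\sqrt{\gamma_T\gamma_{ST}})\big).\tag{P3}$$

## 5 THEORETICAL RESULTS

All results assume the setting of Sections 3 and 4, and full proofs are in the appendix. We begin with the confidence band, which fails with probability strictly below $\delta$. Define

$$\kappa:=\frac b{\sigma_\epsilon}\sqrt{2\eta\log(1/\delta)}>0.$$

**Theorem 1** (cf. Flynn and Reeb, 2025)**.** *With probability at least $1-\delta e^{-\kappa}$,*

$$|\ell(\theta)-\mu_t(\theta)|\le\beta_t\sigma_t(\theta)\qquad\text{for all }t\ge0,\ \theta\in\Theta.$$

*Proof sketch.* The error is the inner product of two projection residuals. One has norm $\sigma_t(\theta)$. The norm of the other is controlled by a likelihood ratio, to which Ville's inequality applies. □

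Next we bound the total width of the band under the sampling distributions. Let $c_\eta:=2/\log(1+1/\eta)$.

**Lemma 1.** *For any $L\ge0$, with probability at least $1-e^{-L}$,*

$$\sum_{t=1}^T\mathbb E_{q_t}[\sigma_{t-1}]\le\frac{10}9\Big(\sqrt{c_\eta T\gamma_T}+\frac{5L}S\Big)\qquad\text{for all }T\ge1.$$

*Proof sketch.* A Gram determinant bounds the widths at the sampled points. A Chernoff supermartingale transfers the bound to their conditional means. □

The failure probability left unused by Theorem 1 pays for Lemma 1 when $L$ equals

$$L_\delta:=\log\frac1{\delta(1-e^{-\kappa})}\ \le\ \log\frac1\delta+\log\Big(1+\frac1\kappa\Big).$$

**Theorem 2.** *For every $\eta>0$, with probability at least $1-\delta$, both (P1) and*

$$R_T\le\frac{20}9\,\beta_T\Big(\sqrt{c_\eta T\gamma_T}+\frac{5L_\delta}S\Big)\qquad\text{for all }T\ge1\tag{4}$$

*hold.*

*Proof sketch.* Optimism turns Theorem 1 into (P1). Summing and applying Lemma 1 gives (4). □

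The published cumulative bounds follow by arithmetic.

**Corollary 1.** *On the event of Theorem 2, (P3) holds as $T\to\infty$. On the same event, (P2) holds for every $T$ such that*

$$\text{(i)}\ \ \eta\le1+2/T\qquad\text{and}\qquad\text{(ii)}\ \ L_\delta\le S\,\Gamma_T/50.$$

Condition (i) includes every $\eta\le1$, and so covers the values $10^{-2}$ and $10^{-4}$ reported by Oliveira et al. (2021). For a non-zero kernel, condition (ii) holds for all sufficiently large $T$. Neither condition can be removed.

**Proposition 1.** *There is a kernel with $\gamma_T=\frac12\log(1+T/\eta)$ for which the following hold.*

*(a) Let $b\ge4$ and $\log(1/\delta)\le ST$. For any $\eta$ and $\sigma_\epsilon$, some problem instance has*

$$\mathbb P\Big(R_T>\frac{\beta_T\log(1/\delta)}{4S}\Big)>\delta.$$

*In particular, if $\eta=1$, $T\ge1000$ and $\log(1/\delta)=16S\,\Gamma_T$, then (i) holds but (P2) fails with probability greater than $\delta$.*

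*(b) Some instance with $\delta=1/2$ satisfies (ii) and violates (P2) with probability one.*

Thus the additive term in (4) is necessary. When $\kappa\ge1$ we have $L_\delta\le\log(2/\delta)$, so part (a) also shows that the threshold in (ii) is optimal up to an absolute constant, for every batch size.

### 5.1 CONNECTION WITH OTHER APPROACHES

We know of no earlier complete proof of a corrected theorem. One could be assembled from the works in Section 2, so we compare with their treatment of each step.

| Step | Earlier treatments | This paper |
|---|---|---|
| Pointwise error | Inverse covariance operator (Maran and Szepesvári); operator ellipsoid and Lagrangian dual (Flynn and Reeb); representer theorem and two changes of coordinates (Lahr et al.) | Cauchy–Schwarz for two residuals |
| Noise | A Gaussian mixture integral in closed form, over the whole sample (Flynn and Reeb) or per step (Maran and Szepesvári) | One conditional density, which is never computed |
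| Sampled widths | Information-gain identity, width-sum lemma and variance monotonicity (Oliveira et al., Lemmas 5–7) | One Gram determinant in the same space |

The main saving comes from an exact match. The data-dependent part of a squared residual norm is, up to scale, the exponent of the likelihood ratio. No confidence set in function space has to be constructed or optimised over. The optimism step is that of Oliveira et al. (2021), and the Chernoff step is classical.

### 5.2 LIMITATIONS

We do not determine the best constants in (i) and (ii), or whether the dependence of (ii) on small $\kappa$ is needed. Under (i) alone, taking $L=S\Gamma_T/50$ in the same proof gives (P2) with probability at least $1-\delta e^{-\kappa}-e^{-S\Gamma_T/50}$. Like the original analysis, ours assumes exact independent sampling from $q_t$ and does not account for Markov chain error.

## 6 CONCLUSION

The regret guarantee for KL-UCB follows from one projection and two applications of Ville's inequality. The published instant bound and cumulative rate hold unchanged. The published explicit inequality holds under conditions (i) and (ii), and can fail without either.

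# APPENDIX

Appendix A lists the standard facts we use. Appendix B proves the upper bounds, and Appendix C gives the counterexamples.

## A FURTHER BACKGROUND

**Gram matrices:** Let $v_1,\dots,v_n$ be vectors in a Hilbert space with invertible Gram matrix $\mathbf G$. Let $P$ be the projection onto the orthogonal complement of their span, and put $\mathbf c(x)=[\langle v_j,x\rangle]_{j\le n}$. Then $Px=x-\sum_j[\mathbf G^{-1}\mathbf c(x)]_jv_j$, so

$$\langle Px,Py\rangle=\langle x,y\rangle-\mathbf c(x)^{\mathsf T}\mathbf G^{-1}\mathbf c(y).\tag{5}$$

Gram–Schmidt orthogonalisation gives

$$|\mathbf G|=\prod_{j=1}^n\operatorname{dist}\big(v_j,\operatorname{span}(v_1,\dots,v_{j-1})\big)^2.\tag{6}$$

**Ville's inequality** (Ville, 1939)**:** A non-negative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_nM_n\ge c)\le1/c$ for every $c>0$.

## B PROOFS

### B.1 AUXILIARY RESULTS

Let $\varphi$ be the density of $\mathcal N(0,\sigma_\epsilon^2)$, and let $f_n$ be the density of $\mathcal N\big(\mathbf 0,\sigma_\epsilon^2(\mathbf I+\eta^{-1}\mathbf K_n)\big)$. Define

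$$M_0:=1,\qquad M_n:=\frac{f_n(\mathbf z_n)}{\varphi(\epsilon_1)\cdots\varphi(\epsilon_n)}.$$

For $n=St$, the formula for a Gaussian density gives

$$\log M_n=-I_t+\frac1{2\sigma_\epsilon^2}\Big(\sum_{j\le n}\epsilon_j^2-\eta\,\mathbf z_n^{\mathsf T}(\mathbf K_n+\eta\mathbf I)^{-1}\mathbf z_n\Big).\tag{7}$$

**Lemma 2.** *On every run with distinct points, $I_t$ is non-decreasing, and:*

*(a) for all $t\ge0$ and $\theta\in\Theta$,*

$$(\ell(\theta)-\mu_t(\theta))^2\le\sigma_t^2(\theta)\Big(b^2+\frac{2\sigma_\epsilon^2}\eta(I_t+\log M_{St})\Big);$$

*(b) for all $T\ge1$ and $i\le S$,*

$$\prod_{t=1}^T\big(1+\eta^{-1}\sigma_{t-1}^2(\theta_{t,i})\big)\le e^{2\gamma_T}.$$

*Proof.* Enlarge $\mathcal H_k$ by orthonormal vectors $e_1,e_2,\dots$ orthogonal to it. Put $k_\theta:=k(\cdot,\theta)$ and

$$v_j:=k_{\theta_j}+\sqrt\eta\,e_j.$$

The Gram matrix of $v_1,\dots,v_n$ is $\mathbf K_n+\eta\mathbf I$. Each $v_j$ is at squared distance at least $\eta$ from the span of its predecessors, so $I_t$ is non-decreasing by (6). Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_{St}$.

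(a) Let $n=St$ and $w:=\ell+\eta^{-1/2}\sum_{j\le n}\epsilon_je_j$. Then $\langle k_\theta,w\rangle=\ell(\theta)$, and for $j\le n$ we have $\langle v_j,k_\theta\rangle=k(\theta_j,\theta)$ and $\langle v_j,w\rangle=z_j$. Equation (5) gives

$$\begin{aligned}
\|P_tk_\theta\|^2&=\sigma_t^2(\theta),\\
\langle P_tk_\theta,P_tw\rangle&=\ell(\theta)-\mu_t(\theta),\\
\|P_tw\|^2&=\|\ell\|_k^2+\eta^{-1}\sum_{j\le n}\epsilon_j^2-\mathbf z_n^{\mathsf T}(\mathbf K_n+\eta\mathbf I)^{-1}\mathbf z_n.
\end{aligned}$$

By (7), the last line equals $\|\ell\|_k^2+2\sigma_\epsilon^2\eta^{-1}(I_t+\log M_n)$. Apply Cauchy–Schwarz.

(b) Let $v_{t,i}$ be the vector belonging to $\theta_{t,i}$. Its added coordinate is orthogonal to $\mathcal H_k$ and to all earlier vectors, so

$$\|P_{t-1}v_{t,i}\|^2=\eta+\sigma_{t-1}^2(\theta_{t,i}).$$

This is its squared distance from the span of the first $t-1$ batches. Its distance from the smaller span of $v_{1,i},\dots,v_{t-1,i}$ is at least as large. By (6), the product $\prod_{t\le T}(\eta+\sigma_{t-1}^2(\theta_{t,i}))$ is therefore at most the Gram determinant of $v_{1,i},\dots,v_{T,i}$. That determinant is at most $\eta^Te^{2\gamma_T}$ by the definition of $\gamma_T$. □

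**Lemma 3.** *$(M_n)$ is a non-negative supermartingale for $(\mathfrak G_n)$.*

*Proof.* Hold $\theta_1,\dots,\theta_n$ fixed. Then $f_n$ is the density of $\mathbf g+\boldsymbol\xi$, for independent auxiliary vectors $\mathbf g\sim\mathcal N(\mathbf 0,\sigma_\epsilon^2\eta^{-1}\mathbf K_n)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_\epsilon^2\mathbf I)$. The first $n-1$ coordinates of this sum have density $f_{n-1}$. Let $\nu$ be the conditional law of $g_n$ when those coordinates equal $\mathbf z_{n-1}$. It depends only on $\theta_1,\dots,\theta_n$ and $\mathbf z_{n-1}$, so it is $\mathfrak G_{n-1}$-measurable.

Since $\xi_n$ is independent of $\mathbf g,\xi_1,\dots,\xi_{n-1}$, we have $f_n(\mathbf z_n)/f_{n-1}(\mathbf z_{n-1})=\int\varphi(z_n-y)\,\nu(\mathrm dy)$. Writing $\lambda_y:=(y-\ell(\theta_n))/\sigma_\epsilon^2$, we obtain

$$\frac{M_n}{M_{n-1}}=\int\frac{\varphi(z_n-y)}{\varphi(\epsilon_n)}\,\nu(\mathrm dy)=\int e^{\lambda_y\epsilon_n-\lambda_y^2\sigma_\epsilon^2/2}\,\nu(\mathrm dy).$$

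By (2) and Tonelli's theorem, this has mean at most one given $\mathfrak G_{n-1}$. □

### B.2 PROOF OF THEOREM 1

By Lemma 3 and Ville's inequality, with probability at least $1-\delta e^{-\kappa}$ we have $\log M_n\le\log(1/\delta)+\kappa$ for all $n$. The definition of $\kappa$ gives $2\sigma_\epsilon^2\kappa/\eta=2ba_0$. On this event, the factor multiplying $\sigma_t^2(\theta)$ in Lemma 2(a) is at most

$$b^2+a_t^2+2ba_0\le(b+a_t)^2=\beta_t^2.\qquad\square$$

### B.3 PROOF OF LEMMA 1

Put $X_{t,i}:=\sigma_{t-1}(\theta_{t,i})\in[0,1]$. By convexity, $(1+1/\eta)^x\le1+x/\eta$ for $x\in[0,1]$. Lemma 2(b) therefore gives $\sum_{t\le T}X_{t,i}^2\le c_\eta\gamma_T$. By Cauchy–Schwarz,

$$\sum_{t\le T}X_{t,i}\le\sqrt{c_\eta T\gamma_T}\qquad\text{for each }i\le S.\tag{8}$$

For $x\in[0,1]$ we have $e^{-x/5}\le1-x/5+x^2/50\le1-9x/50$. Given $\mathcal D_{t-1}$, the variables $X_{t,1},\dots,X_{t,S}$ are independent with mean $\bar X_t:=\mathbb E_{q_t}[\sigma_{t-1}]$. Hence

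$$\mathbb E\big[e^{-\sum_iX_{t,i}/5}\mid\mathcal D_{t-1}\big]\le(1-9\bar X_t/50)^S\le e^{-9S\bar X_t/50}.$$

It follows that

$$N_T:=\exp\Big(\frac{9S}{50}\sum_{t\le T}\bar X_t-\frac15\sum_{t\le T}\sum_{i\le S}X_{t,i}\Big)$$

is a supermartingale with $N_0=1$. By Ville's inequality, with probability at least $1-e^{-L}$ we have $\log N_T\le L$ for all $T$. Together with (8), this gives

$$\frac{9S}{50}\sum_{t\le T}\bar X_t\le\frac S5\sqrt{c_\eta T\gamma_T}+L.\qquad\square$$

### B.4 PROOF OF THEOREM 2

Take $L=L_\delta$ in Lemma 1. Since $\delta e^{-\kappa}+e^{-L_\delta}=\delta$, the conclusions of Theorem 1 and Lemma 1 hold together with probability at least $1-\delta$. On that event, $0\le u_{t-1}-\ell\le2\beta_{t-1}\sigma_{t-1}$ for all $t$. Using (1), then $\ell\le u_{t-1}$ and (3),

$$\begin{aligned}
r_t&=\big(\mathbb E_{q^*}[\ell]-\mathbb D_{\rm KL}(q^*\|p)\big)-\big(\mathbb E_{q_t}[\ell]-\mathbb D_{\rm KL}(q_t\|p)\big)\\
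&\le\big(\mathbb E_{q_t}[u_{t-1}]-\mathbb D_{\rm KL}(q_t\|p)\big)-\big(\mathbb E_{q_t}[\ell]-\mathbb D_{\rm KL}(q_t\|p)\big)\\
&\le2\beta_{t-1}\mathbb E_{q_t}[\sigma_{t-1}].
\end{aligned}$$

This is (P1). Since $I_t$ is non-decreasing, $\beta_{t-1}\le\beta_T$ for $t\le T$. Summing and applying Lemma 1 gives (4). □

### B.5 PROOF OF COROLLARY 1

Under (i), the inequality $\log(1+x)\ge x\log2$ at $x=T/(T+2)$ gives

$$c_\eta T\le\frac{2(T+2)}{\log2}\le1.7^2\,(T+2).$$

With (ii), the right side of (4) is then at most $\frac{20}9\beta_T(1.7+0.1)\Gamma_T=4\beta_T\Gamma_T$. This is (P2).

For (P3), note that $I_T\le\gamma_{ST}$. If $k=0$, then (P1) shows that the regret vanishes. Otherwise $\gamma_{ST}\ge\gamma_T\ge\gamma_1>0$. With the problem parameters fixed, it follows that $\beta_T=\mathcal O(b+\sqrt{\gamma_{ST}})$ and that the bracket in (4) is $\mathcal O(\sqrt{T\gamma_T})$. □

## C PROOF OF PROPOSITION 1

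Let $\Theta=[0,1]\cup B$ with $B=[2,3]$. Let $k(\theta,\theta')=\mathbf 1_B(\theta)\mathbf 1_B(\theta')$, which is continuous on $\Theta$. Take $\ell=0$ and zero noise, which satisfy the assumptions for every $b$ and $\sigma_\epsilon$. Let $\mathcal Q$ contain all densities, so that $q^*=p_{\mathbf x}=p$.

If $n_t$ of the first $St$ points lie in $B$, then

$$\mu_t=0,\qquad\sigma_t=\sqrt{\frac\eta{\eta+n_t}}\;\mathbf 1_B,\qquad I_t=\tfrac12\log(1+n_t/\eta).$$

Likewise $\gamma_T=\frac12\log(1+T/\eta)$. The objective in (3) is a constant minus the divergence of $q$ from the density proportional to $pe^{u_{t-1}}$. Therefore

$$q_t\propto p\,e^{s_t\mathbf 1_B},\qquad s_t:=\beta_{t-1}\sqrt{\frac\eta{\eta+n_{t-1}}}.$$

With $\pi_t:=q_t(B)$, the regret is

$$r_t=\mathbb D_{\rm KL}(q_t\|p)=s_t\pi_t+\log(1-\pi_t+\pi_te^{-s_t}).\tag{9}$$

**Part (a):** Put $\pi:=\log(1/\delta)/(2ST)\in(0,\frac12]$, so that $\log(1-\pi)>-2\pi$. Choose the prior so that

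$$\frac{p(B)}{1-p(B)}=e^{-\beta_0}\frac\pi{1-\pi}.$$

Then $\pi_1=\pi$. Until a point lands in $B$, neither $q_t$ nor $\beta_t$ changes. All of the first $ST$ points therefore miss $B$ with probability $(1-\pi)^{ST}>e^{-2\pi ST}=\delta$.

On this event $\beta_T=\beta_0\ge4$, and (9) gives $r_t>(\beta_0-2)\pi\ge\beta_T\pi/2$ for every $t\le T$. Summing proves the first claim.

For $\eta=1$, the ratio $\Gamma_T/T$ is decreasing, and $16\,\Gamma_{1000}<942$. So the choice $\log(1/\delta)=16S\Gamma_T$ is at most $ST$ whenever $T\ge1000$. The first claim then reads $\mathbb P(R_T>4\beta_T\Gamma_T)>\delta$.

**Part (b):** Take $S=1$, $\eta=T=20000$, $b=4$, $\sigma_\epsilon=1$, $\delta=\frac12$ and $p(B)=\frac12$. On every run and for all $t\le T$, we have $s_t\ge4/\sqrt2>\log9$, so $\pi_t>0.9$. Pinsker's inequality gives $r_t\ge2(\pi_t-\frac12)^2>0.32$, and hence $R_T>6400$.

On the other hand, $\gamma_T=\frac12\log2$, so $83<\Gamma_T<84$ and $\beta_T<4.1$. Thus $4\beta_T\Gamma_T<1400$, and (P2) fails on every run. Finally, $\kappa\ge1$ gives $50L_\delta\le50\log4<70<\Gamma_T$, so (ii) holds. □
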